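# Rounding K-Best Transformation Synchronization to a Symmetry

Claude

*Autonomous unpublished manuscript*

## A. Proof of Constant-Factor Rounding

K-best synchronization [12] gives each scan a list of $K$ poses, because a symmetric object has several equally good ones. Nothing forces these lists to be cosets of a group. This section asks the converse question: *if a K-best solution fits the measurements, must there be a symmetry behind it?*

We show that there must. If the lists disagree with the input by $\varepsilon$, then after deleting a fraction $C\varepsilon$ of the edges, the rotations on each remaining component are exactly those of an object whose symmetry group is finite (possibly trivial) or preserves an axis. The constant $C$ depends on neither $K$, the graph, nor the input. The formal statement is Theorem A.1.

### A.1. List Solutions and Symmetric Solutions

The input is a finite multigraph without loops, with a probability distribution on its edges. Each edge $e=(i,j)$ carries an arbitrary $T_e\in SE(3)$, with rotation part $R_e$. An *axis* is a line through the origin of $\mathbb R^3$. We compare two kinds of solutions.

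- A **K-best solution** gives each vertex a $K$-element set $\mathcal T_i\subset SE(3)$. Its agreement is $\mathbb E_e|T_e\mathcal T_i\cap\mathcal T_j|/K$. Let $\mathrm{agr}$ be the supremum of the agreement over all $K$ and all solutions.
- A **symmetric solution** gives each vertex a nonempty finite set $\Xi_i$ of axes. Its value is $\Pr_e[R_e\Xi_i=\Xi_j]$. Let $\mathrm{sym}$ be the largest value, and $\mathrm{ax}$ the largest value with one axis per vertex.

To explain the second name, take a connected component of the satisfied edges. Multiplying along a spanning tree gives rotations $Q_i$ with $\Xi_i=Q_i\Xi$, where $\Xi$ is the set at the root. Every satisfied edge of the component then has

$$R_e\in Q_jHQ_i^{-1},\tag{1}$$

where $H$ is the stabilizer of $\Xi$. This is a proper closed subgroup of $SO(3)$, so it is finite or preserves an axis. Conversely, every such subgroup preserves a nonempty finite set of axes.

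The rounding lets all vertices sample $k$ poses from their lists, correlated so that neighbors tend to see the same configuration up to rotation. The main task is to show that a *constant* $k$ already singles out an axis. This takes a covering stage, a single-scale stage and a multi-scale stage. The last of these removes all dependence on $K$.

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. A *circle* is a set $\{g\in SO(3):gu=u'\}$ for unit vectors $u,u'$, and its axis is $\mathbb Ru$. Circles correspond to two-dimensional subspaces of the quaternions. A set $\Xi$ of axes *catches* $g$ if $g\Xi\cap\Xi\ne\emptyset$. We often use that at most four rotations send two distinct axes to prescribed images.

Let $X\subset SO(3)$ be finite and nonempty. An *$m$-coupling* is a random pair $(A,g)$, with $g\in SO(3)$, such that $A$ and $gA$ are both uniform on $X^m$. We write $\nu$ for the law of $g$. The *reverse* coupling is $(gA,g^{-1})$, and a coupling is *symmetric* if it has the law of its reverse. Restricting $A$ to a block of coordinates gives another coupling.

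### A.2. Locating an Axis from a Bounded Sample

**Covering stage.** We start with two tools. The first is proved in Section B.

**Lemma A.1.** ***(Covering)*** *There is an absolute $k_0$ such that, for every $k_0$-coupling and every $N\ge C$, the set $\{h:\nu(h)\ge N^{-5}\}$ is covered by at most $N^{1/24}$ circles.*

**Lemma A.2.** ***(Independent guesses)*** *Let $L,L'$ be independent random sets of size at most $b$. Let $Z$ be a discrete random variable and $F$ an event with $\Pr[F,Z=z]\le\theta$ for all $z$. Then $\Pr[F,Z\in L\cap L']\le b\sqrt\theta$.*

*Proof.* Put $p_z=\Pr[z\in L]$ and $p'_z=\Pr[z\in L']$. The value $z$ contributes at most $\min(\theta,p_zp'_z)\le\sqrt{\theta p_zp'_z}$. Sum over $z$ using Cauchy–Schwarz. □

**Single-scale stage.** Rotations of comparable probability cannot be spread over many axes. Otherwise, composing two of them would violate Lemma A.1. Put $k_1=3k_0$.

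**Lemma A.3.** ***(Few axes)*** *Suppose that in a $k_1$-coupling $g$ takes at most $V$ values, where $V\ge16$. For $0<\delta\le1/2$, some set of at most $(\delta^{-1}\log\log V)^C$ axes catches $g$ with probability at least $1-\delta$.*

*Proof.* Fix $0<\varepsilon\le1/2$ and $N\ge\varepsilon^{-C}$, and let $E=\{h:N^{-2}<\nu(h)\le N^{-1}\}$. Cover $E$ by at most $N^{1/24}$ circles. Assign to each $h\in E$ one that contains it, and call its axis $\xi(h)$. An axis $\zeta$ is *light* if $\Pr[g\in E,\xi(g)=\zeta]\le(\varepsilon/12)^2$. Let $F$ be the event that $g\in E$ and $\xi(g)$ is light. We claim that $\Pr[F]\le\varepsilon$.

Suppose not, and split $A$ into three independent blocks of length $k_0$. For a block $U$, put

$$L(U)=\{h:\Pr[g=h\mid U]\ge N^{-1/4}\},\qquad F_U=F\cap\{g\notin L(U)\}.$$

Let $a(U)$ be an axis maximizing $\Pr[F_U,\xi(g)=a\mid U]$. By Lemma A.2, the part of $F$ where $g\in L(U)$ for two blocks has probability at most $3N^{-1/4}\le\varepsilon/4$. The part where $\xi(g)=a(U)$ for two blocks also has probability at most $\varepsilon/4$. Hence some block satisfies $\Pr[F_U,\xi(g)\ne a(U)]\ge\varepsilon/6$.

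Given this block $U$, draw $g_1,g_2$ independently from the conditional law of $g$. Let $F'$ be the event that both satisfy $F_U$ and $\xi(g_1)\ne\xi(g_2)$. The choice of $a(U)$ gives

$$\Pr[F']\ge\mathbb E\big(\Pr[F_U,\xi(g)\ne a(U)\mid U]^2\big)\ge\varepsilon^2/36.\tag{2}$$

With $w=g_2g_1^{-1}$, the pair $(g_1U,w)$ is a $k_0$-coupling. On $F'$, the rotation $w$ takes at most $N^4$ values. So, outside a part of $F'$ of probability at most $1/N$, it lies on one of the circles that Lemma A.1 gives for this coupling.

There are at most $N^{1/8}$ choices for the circles of $g_1,g_2,w$. Fix one, say

$$g_1u_1=u_1',\qquad g_2u_2=u_2',\qquad wz=z',\qquad u_1\ne\pm u_2.$$

The unit vector $p=g_1^{-1}z=g_2^{-1}z'$ has prescribed inner products with $u_1$ and $u_2$, so it has at most two possible values. For each value, $p\ne\pm u_i$ for some $i$, and then $g_i$ is determined. As $g_i\notin L(U)$, this has probability at most $N^{-1/4}$. Thus $\Pr[F']\le N^{-1}+2N^{-1/8}$, contradicting (2).

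The claim also applies to the reverse coupling with the inverted circles, where it controls $g\xi(g)$. Hence $O(\varepsilon^{-2})$ axes catch $g$ on the event $g\in E$, apart from probability $2\varepsilon$.

Now take $\varepsilon=c\delta/\log\log V$ and $N_0=\varepsilon^{-C}$. The values with $\nu(h)>1/N_0$ are caught by one fixed axis together with its images under them. The values with $\nu(h)\le\delta/(2V)$ have total probability at most $\delta/2$. The others lie in $O(\log\log V)$ sets $E$, with $N=N_0,N_0^2,N_0^4,\dots$. Taking the union of the sets of axes finishes the proof. □

**Multi-scale stage.** Different scales may still use different axes. We attach an axis to a block at each scale, and show that whenever this axis changes, the new one has a very diffuse law. Independent blocks therefore rarely agree on any axis but their first.

Let $(U,g)$ be a symmetric $k_1$-coupling. Choose a small absolute $\gamma\in(0,1/100]$ and then a large absolute integer $M_1$. Put

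$$M_{j+1}=2^{M_j},\qquad\beta_j=M_j^{-\gamma}.$$

- **Levels.** A value $h$ has level $0$ if $\nu(h)>1/M_1$, and level $j\ge1$ if $1/M_{j+1}<\nu(h)\le1/M_j$. Let $g^{[j]}$ be $g$ if its level is at most $j$, and the identity otherwise. Since $h$ and $h^{-1}$ have the same level, $(U,g^{[j]})$ is a symmetric coupling.
- **Labels.** By Lemma A.3, a set $\Theta_j$ of at most $M_j^{1/200}$ axes catches $g^{[j]}$ with probability at least $1-\beta_j^2$. Give each $h$ of level $j\ge1$ caught by $\Theta_j$ an arbitrary label $\xi(h)\in\Theta_j$ with $h\xi(h)\in\Theta_j$.
- **Hidden values.** A labeled $h$ of level $j$ is *hidden from $U$* if $\Pr[g=h\mid U]<M_j^{-1/4}$.
- **Walks.** A step of the $j$-th walk stays at $U$ with probability $1/2$. Otherwise it draws $g^{[j]}$ conditionally on $U$ and moves to $g^{[j]}U$. Its transition matrix is symmetric and positive semidefinite. Let $w_jU$ be the position after $M_j$ steps. Given $U$, the rotation $w_j$ is drawn independently of $g$.

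The symbol $\bot$ means "undefined" and is fixed by all rotations.

**Lemma A.4.** ***(One axis per level)*** *For each $j\ge1$ there is a map $\xi_j$ from $X^{k_1}$ to axes or $\bot$ such that:*

1. *$\Pr[\xi_j(g^{[j]}U)\ne g^{[j]}\xi_j(U)]\le2\beta_j$;*
2. *with probability at most $3\beta_j$, $g$ has level $j$, is hidden from $U$, and has $\xi(g)\ne\xi_j(U)$;*
3. *if $\xi_j(U)$ is defined and $\zeta$ is any other axis, then $\Pr[w_j\zeta=\zeta\mid U]\le3\beta_j$.*

*Proof.* Write $M,\beta,w,g'$ for $M_j,\beta_j,w_j,g^{[j]}$. In the coupling $(g'U,wg'^{-1})$ the rotation takes at most $2^{M(M+1)}$ values. By Lemma A.3, some $\Xi\supset\Theta_j$ with $|\Xi|\le M^{1/100}$ catches $wg'^{-1}$ with probability at least $1-\beta^2$. Let $p_U$ be the law of $wU$ given $U$, and put $\phi_U(\zeta)=\Pr[w\zeta\in\Xi\mid U]$. Then

$$\mathbb E\|p_U-p_{g'U}\|_2^2\le\frac2M,\qquad\mathbb E\|\phi_U-\phi_{g'U}\circ g'\|_2^2\le\frac{2|\Xi|}M.\tag{3}$$

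To see this, let $\pi$ be an orthogonal representation of the abstract group $SO(3)$. By symmetry, the operator $P\Phi(U)=\mathbb E[\pi(g')^{-1}\Phi(g'U)\mid U]$ on vector-valued functions is a self-adjoint contraction. For $\Psi=(\frac{I+P}2)^M\Phi$, the spectral theorem gives

$$\mathbb E\|\Psi(U)-\pi(g')^{-1}\Psi(g'U)\|^2=2\langle\Psi,(I-P)\Psi\rangle\le\frac2M\mathbb E\|\Phi(U)\|^2.$$

For the first bound, take the point mass at $U$ with the trivial representation. For the second, take $1_\Xi$ with the permutation representation on axes.

Define

$$\sigma(U)=\max\{M^{1/8}\|p_U\|_\infty,\ \beta^{-1}(1-\|\phi_U\|_\infty)\}.$$

By (3), $\mathbb E|\sigma(U)-\sigma(g'U)|\le\beta$. Call $U$ *active* if $\sigma(U)\le t$. By averaging, we can choose $t\in[1,2]$ so that exactly one of $U,g'U$ is active with probability at most $\beta$.

Given an active $U$, each value of $w$ has probability at most $2M^{-1/8}$. Distinct axes $\zeta,\zeta'$ therefore satisfy

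$$\phi_U(\zeta)+\phi_U(\zeta')\le1+8|\Xi|^2M^{-1/8}\le1+\beta.$$

So exactly one axis has $\phi_U\ge1-2\beta$, and all others have $\phi_U\le3\beta$. Call it $\xi_j(U)$. For inactive $U$, put $\xi_j(U)=\bot$.

1. If $U$ and $g'U$ are active and $\xi_j(g'U)\ne g'\xi_j(U)$, then $\|\phi_U-\phi_{g'U}\circ g'\|_2\ge1/2$. By (3) this has probability at most $\beta$. The choice of $t$ accounts for the other $\beta$.

2. Work on the event that $g$ has level $j$ and is hidden. If $\Xi$ catches $wg^{-1}$, some axis $\zeta$ has $g\zeta,w\zeta\in\Xi$. If moreover $\zeta\ne\xi(g)$, then $g$ lies in a set of at most $4|\Xi|^4$ rotations determined by $w$. This has probability at most $4|\Xi|^4M^{-1/4}\le\beta^2$. Thus $w\xi(g)\notin\Xi$ has probability at most $2\beta^2$. By Markov's inequality, $\phi_U(\xi(g))<1-\beta$ has probability at most $2\beta$.

   Next, if $\|p_U\|_\infty>M^{-1/8}$, fix a maximizer $U_0$ depending only on $U$. By (3), apart from probability $8M^{-3/4}$ we have $p_{gU}(U_0)\ge M^{-1/8}/2$. Since $\sum_{U'}p_{U'}(U_0)=1$, this leaves at most $2M^{1/8}$ choices for $g$. As $g$ is hidden, these have probability at most $2M^{-1/8}$. The two errors sum to at most $\beta$. In all remaining cases $\sigma(U)\le1$ and $\xi_j(U)=\xi(g)$.

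3. If $w\zeta=\zeta$, then either $w\xi_j(U)\notin\Xi$, or $w$ is one of at most $4|\Xi|$ rotations. The total conditional probability is at most $2\beta+8|\Xi|M^{-1/8}\le3\beta$. □

From now on, $k=3k_1$.

**Lemma A.5.** ***(Boundedly many axes)*** *For every $k$-coupling, some set of at most $C$ axes catches $g$ with probability at least $1/2$.*

*Proof.* A set catches $g$ exactly when it catches $g^{-1}$. So we may mix the coupling with its reverse and assume that it is symmetric. Split $A$ into three blocks of length $k_1$. Apply Lemma A.4 to each, with the same sets $\Theta_j$ and the same labels.

For a block $U$ and $j\ge0$, let $\alpha_j(U)$ be the first defined term of $\xi_{j+1}(U),\xi_{j+2}(U),\dots$, or $\bot$ if there is none. A rotation of level at most $j$ is unchanged by truncation at any higher level. Part 1 of Lemma A.4 and stationarity therefore give, for $j\ge1$,

$$\Pr[\alpha_j(w_jU)\ne w_j\alpha_j(U)]\le2M_j\sum_{i>j}\beta_i\le\beta_j.\tag{4}$$

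Put $\eta_0=\alpha_0$. For $j\ge1$, put $\eta_j(U)=\alpha_j(U)$ if $\xi_j(U)$ is defined and differs from $\alpha_j(U)$, and $\eta_j(U)=\bot$ otherwise. Every axis among the $\xi_i(U)$ occurs among the $\eta_j(U)$, as one sees from its first occurrence.

Fix $j\ge1$ and an axis $\zeta$, and let $E=\{U:\eta_j(U)=\zeta\}$. Positive semidefiniteness, (4), and part 3 of Lemma A.4 give

$$\Pr[E]^2\le\Pr[U\in E,\ w_jU\in E]\le\beta_j+\Pr[U\in E,\ w_j\zeta=\zeta]\le4\beta_j.\tag{5}$$

We now discard four events.

- The rotation $g$ has positive level but no label. This has probability at most $\sum_j\beta_j^2$.
- It is labeled but fails to be hidden from two blocks. Lemma A.2 bounds this by $3\sum_jM_j^{-1/4}$.
- The event in part 2 of Lemma A.4 occurs for some block and level. This has probability at most $9\sum_j\beta_j$.
- The axis $\eta_j$ of one block equals the axis $\eta_{j'}$ of another, for some $(j,j')\ne(0,0)$. Independence and (5) bound this by $6\sum_j(2j+1)\sqrt{\beta_j}$.

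For large $M_1$, the total is at most $1/8$. Outside these events, either $g$ has level $0$, or $\xi(g)$ equals $\eta_0$ for two blocks. Apply Lemma A.2 to each pair of blocks, with $b=1$ and $\theta=24^{-2}$. It follows that with probability at least $3/4$, either $g$ has level $0$, or $\xi(g)$ is one of the at most $24^2$ labels of probability above $\theta$.

The map $h\mapsto h^{-1}\xi(h^{-1})$ is also a valid labeling, and $g^{-1}$ has the law of $g$. So the same conclusion holds for $g\xi(g)$, with a second set of $24^2$ axes. Finally, $M_1+1$ further axes catch all values of level $0$. □

### A.3. Rounding the Lists

A *shape* is a tuple $s=(1,s_2,\dots,s_k)\in SO(3)^k$. Its *placements* in $X$ form the set $X_s=\{x:xs\in X^k\}$. Thus $\sum_s|X_s|=|X|^k$, and $(RX)_s=RX_s$ for every rotation $R$.

For a finite nonempty $Y\subset SO(3)$, define a distribution $\lambda_Y$ on axes as follows. Draw $x,y\in Y$ independently and uniformly. Output the rotation axis of $yx^{-1}$ if $x\ne y$, and $\mathbb Rxe_3$ otherwise. Then $\lambda_{RY}=R_*\lambda_Y$, and

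$$\|\lambda_Y-\lambda_{Y'}\|_1\le\frac{4|Y\triangle Y'|}{\max(|Y|,|Y'|)},\qquad\lambda_Y\ge\frac{|Z|^2}{|Y|^2}\lambda_Z\quad(\emptyset\ne Z\subset Y).\tag{6}$$

Both bounds hold already for the laws of the pair $(x,y)$.

**Lemma A.6.** ***(Sharp shapes)*** *There is an absolute $c_0>0$ with the following property. Call $s$ sharp for $X$ if $\|\lambda_{X_s}\|_\infty>2c_0$. Then the sharp shapes satisfy $\sum_s|X_s|\ge c_0|X|^k$.*

*Proof.* Draw $xs$ uniformly from $X^k$, and then $y$ uniformly from $X_s$. The pair $(xs,yx^{-1})$ is a $k$-coupling. By Lemma A.5, some circle $\ell$ contains $yx^{-1}$ with probability at least $c$. Since $\ell x$ is a circle, the largest fraction $b_s$ of $X_s$ lying on one circle has mean at least $c$.

All pairs of distinct points of a circle output the same axis. So $\|\lambda_{X_s}\|_\infty\ge b_s^2/2$ if $|X_s|\ge2$, and this is trivial if $|X_s|=1$. Since $b_s\ge c/2$ with probability at least $c/2$, the lemma follows. □

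The next step is correlated sampling [7, 10], applied to shapes.

**Lemma A.7.** ***(Rounding sets of rotations)*** *Let each vertex hold a nonempty $X_i\subset SO(3)$ of size at most $K$. Put $a_e=|R_eX_i\cap X_j|/\max(|X_i|,|X_j|)$. There are a random symmetric solution $(\Xi_i)$ and random axes $(\zeta_i)$ such that every edge satisfies*

$$\Pr[R_e\Xi_i\ne\Xi_j]\le C(1-a_e),\qquad\Pr[R_e\zeta_i=\zeta_j]\ge c\,a_e^{5k}.$$

*Proof.* All vertices read one sequence of independent uniform triples $(s,u,\tau)$. Here $s$ ranges over the shapes placed in some $X_i$, while $u\in\{1,\dots,K\}$ and $\tau\in[c_0,2c_0]$. For each triple, a set $X$ proposes $\{\zeta:\lambda_{X_s}(\zeta)>\tau\}$ if $u\le|X_s|$, and the empty set otherwise. Let $\Xi_i$ be the first nonempty proposal of $X_i$. This rule commutes with rotations.

Fix an edge, and put $X=R_eX_i$, $Y=X_j$, $a=a_e$ and $m=\max(|X|,|Y|)$. Measure triples by counting in $(s,u)$ and by probability in $\tau$. By Lemma A.6, the triples for which $X$ or $Y$ makes a nonempty proposal have measure at least $c_0m^k$. By (6), those for which the proposals differ have measure at most

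$$(1+4/c_0)\sum_s|X_s\triangle Y_s|=(1+4/c_0)|X^k\triangle Y^k|\le2k(1+4/c_0)(1-a)m^k.$$

The outputs can differ only if the first triple of the former kind is of the latter kind. This proves the first bound.

For the second, vertex $i$ takes the first triple with $u\le|(X_i)_s|$, and draws $\zeta_i$ privately from $\lambda_{(X_i)_s}$. Assume $a>0$, and put $Z=X\cap Y$ and $\rho=c_0a^k/4$. Both endpoints use the shape $s$ with probability at least $|Z_s|/(2m^k)$.

The shapes with $|Z_s|<\rho\max(|X_s|,|Y_s|)$ have $\sum_s|Z_s|\le2\rho m^k$. The shapes sharp for $Z$ have $\sum_s|Z_s|\ge4\rho m^k$. So with probability at least $\rho$, both endpoints use one shape that is sharp for $Z$ and has $|Z_s|\ge\rho\max(|X_s|,|Y_s|)$. By (6), their axes then agree with probability at least $(2c_0\rho^2)^2$. □

We can now state and prove the main result.

**Theorem A.1.** *There are absolute constants $C,c>0$ such that, for every graph and every input,*

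$$1-\mathrm{agr}\ \le\ 1-\mathrm{sym}\ \le\ C\,(1-\mathrm{agr}),\tag{7}$$

$$c\cdot\mathrm{agr}^{\,C}\ \le\ \mathrm{ax}\ \le\ \mathrm{agr}.\tag{8}$$

*Moreover, a K-best solution of agreement $b$ can be rounded at random to a symmetric solution of expected value at least $1-C(1-b)$, and to single axes of expected value at least $cb^C$. In exact real arithmetic, the expected time is polynomial in $K$ and the number of vertices.*

*Proof.* We first turn lists of poses into sets of rotations. Let $X_i^t$ be the set of rotations occurring in at least $t$ poses of $\mathcal T_i$, so that $\sum_t|X_i^t|=K$. All vertices read one sequence of independent uniform pairs $(t,u)\in\{1,\dots,K\}^2$. Vertex $i$ sets $X_i=X_i^t$ for the first pair with $u\le|X_i^t|$.

For an edge, put

$$b_e=|T_e\mathcal T_i\cap\mathcal T_j|/K,\qquad z_t=|R_eX_i^t\cap X_j^t|,\qquad m_t=\max(|X_i^t|,|X_j^t|).$$

Then $\sum z_t\ge b_eK$ and $\sum m_t\le(2-b_e)K$. Both endpoints choose $t$ with probability at least $z_t/\sum m_{t'}$. By Cauchy–Schwarz,

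$$\mathbb E a_e\ge\frac{\sum_{m_t>0}z_t^2/m_t}{\sum m_t}\ge\Big(\frac{b_e}{2-b_e}\Big)^2\ge\max\{1-4(1-b_e),\ b_e^2/4\}.$$

Lemma A.7 and Jensen's inequality now give both rounding guarantees. With $n$ vertices there are at most $nK^k$ shapes, and each vertex accepts each draw with inverse polynomial probability. This gives the running time.

It remains to prove $\mathrm{sym}\le\mathrm{agr}$, since $\mathrm{ax}\le\mathrm{sym}$ by definition. On each component in (1), the elements $Q_j^{-1}T_eQ_i$ lie in $\mathbb R^3\rtimes H$. This group is virtually solvable, hence amenable as a discrete group. By Følner's criterion, for every $\delta>0$ some finite nonempty set $\Lambda$ has $|h\Lambda\cap\Lambda|\ge(1-\delta)|\Lambda|$ for each of these elements $h$. Passing to disjoint unions of right translates makes $|\Lambda|$ the same for all components. The lists $\mathcal T_i=Q_i\Lambda$ then have agreement at least $(1-\delta)\,\mathrm{sym}$. □

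## B. Proof of Lemma A.1

The proof adds up local estimates over the places of a number field and compares the sum with a height gap, a scheme taken from [2, 5].

Let $v$ range over the places of a number field $\mathbb K$, with weights $\omega_v=[\mathbb K_v:\mathbb Q_v]/[\mathbb K:\mathbb Q]$. The archimedean weights sum to one, and the product formula reads $\sum_v\omega_v\log|x|_v=0$ for $x\ne0$. We use the Euclidean norm at archimedean places and the maximum norm elsewhere. For a finite $W\subset SL_2(\mathbb K)$, put

$$h(W)=\sum_v\omega_v\log\max_{g\in W}\|g\|_v,\qquad\hat h(W)=\lim_m\frac{h(W^m)}m=\inf_m\frac{h(W^m)}m,$$

where $W^m$ is the set of products of length $m$. Neither quantity depends on $\mathbb K$, and $\hat h$ is invariant under conjugation.

**Lemma B.1.** *(Height gap [5]; see Theorem 1.1 in [8]) If a finite set $W=W^{-1}\subset SL_2(\overline{\mathbb Q})$ generates a group that is not virtually solvable, then $\hat h(W)\ge c$.*

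**Lemma B.2.** ***(Rotations in general position)*** *There is an absolute integer $q$ with the following property. Let $S\subset SO(3)$ have $n$ elements, no three on a circle, with $n$ larger than an absolute constant. Then every finite nonempty $X\subset SO(3)$ satisfies*

$$\sum_{g\in S}\Big(\frac{|gX\cap X|}{|X|}\Big)^q\le\sqrt n.$$

*Proof.* Suppose the inequality fails. We take $q\ge1000$, and $n$ large in terms of $q$. In this proof the constants $C$ do not depend on $q$, and $o(1)$ tends to zero as $q\to\infty$, uniformly in all other data.

**Extremal weights.** Choose nonnegative unit vectors $f,f'\in\ell^2(X)$ maximizing $\sum_{g\in S}b_g^q$, where $b_g=\sum_xf(x)f'(gx)$. The maximum exceeds $\sqrt n$. Let $\nu$ be the probability measure on $S$ proportional to $b_g^q$, so that $\nu(g)\le n^{-1/2}$. Define probability measures

$$\mu=f^2,\qquad\mu'=f'^2,\qquad\mu_g(x)=f(x)f'(gx)/b_g,\qquad\mu'_g=g_*\mu_g.$$

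Comparing $f$ with $f\varphi/\|f\varphi\|_2$ gives, for all $\varphi\ge0$,

$$\mathbb E_\nu\,\mu_g(\varphi)^q\le\mu(\varphi^2)^{q/2}.\tag{9}$$

Put $\varphi=1+t(1_D-\mu(D))$ for a set $D$, and expand to second order at $t=0$. This yields

$$\mathbb E_\nu\,\mu_g(D)=\mu(D),\qquad\operatorname{Var}_\nu\mu_g(D)\le1/(q-1).\tag{10}$$

These estimates, and those derived from them below, also hold for $\mu',\mu'_g$.

**Algebraic coordinates.** Lift the elements of $S$ and $X$ to $SU(2)$, and put

$$\Gamma(g_1,g_2,g_3)=\det\big(\operatorname{tr}(g_a^{-1}g_b)\big)_{a,b\le3}.$$

This is eight times the Gram determinant of three quaternions, so it is nonzero on distinct elements of $S$. It is invariant under simultaneous left or right multiplication by $SL_2$. On $SL_2$ we have

$$\operatorname{tr}(g^{-1}h)=g_{22}h_{11}+g_{11}h_{22}-g_{12}h_{21}-g_{21}h_{12}.$$

So $\Gamma$ is an integer polynomial, homogeneous of degree two in each matrix. This bilinear form has rank two on upper triangular matrices, so every monomial of $\Gamma$ contains a lower-left entry. In particular, $\Gamma$ vanishes when the three matrices agree at a point of $\mathbb P^1$.

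Consider the $\mathbb Q$-algebra generated by all matrix entries and the inverses of the nonzero values of $\Gamma$. By the Nullstellensatz it has a homomorphism to $\overline{\mathbb Q}$, which we apply to all the matrices. Push the measures to $\mathbb P^1$ by taking first columns. This preserves (9), (10), the relation $\mu'_g=g_*\mu_g$, and the nonvanishing of $\Gamma$.

Let $\nu_0$ be $\nu$ conditioned on $\nu(g)\ge n^{-2}$. This removes mass at most $1/n$, so $\nu_0\le2\nu$. Draw $g_1,\dots,g_{25}$ independently from $\nu_0$, and put

$$W=\{g_a^{-1}g_b:a,b\le25\},\qquad\bar h=\mathbb E\,\hat h(W).$$

With probability at least $1/2$ the draws are distinct. Then every orbit of $\langle W\rangle$ on $\mathbb P^1(\mathbb C)$ has at least 13 points. A virtually solvable subgroup of $SL_2(\mathbb C)$ preserves a point or a pair of points, or is finite of Platonic type, so it has an orbit of at most 12 points. Lemma B.1 therefore gives $\bar h\ge c$.

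Fix distinct values of $g_1,g_2,g_3$ with $\mathbb E[\hat h(W)\mid g_1,g_2,g_3]\le2\bar h$. Since $g_1^{-1}g_2$ and $g_1^{-1}g_3$ have no common eigenvector, we can change coordinates in the source and the target so that

$$g_1=I,\qquad g_2=\begin{pmatrix}x&1\\0&x^{-1}\end{pmatrix},\qquad g_3=\begin{pmatrix}y&0\\z&y^{-1}\end{pmatrix}.$$

We transport the measures accordingly. Each $W$ is only conjugated.

By Cayley–Hamilton and Burnside's theorem, $I,g_2,g_3,g_2g_3$ is a basis of the $2\times2$ matrices. Hence $x,y,z$ and the entries of $g_4$ are obtained from traces of elements of $W^3$ by solving two quadratic equations and performing boundedly many field operations. Bounding traces by spectral radii shows that these traces have Weil height at most $3\hat h(W)+\log2$. The elementary height inequalities [4, §§1.5–1.6] give $h(\{g_4\})\le C(\hat h(W)+1)$. Therefore

$$1+\mathbb E_{\nu_0}h(\{g\})\le C\bar h.\tag{11}$$

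We keep these coordinates, and let $\mathbb K$ contain all the data. All later draws are fresh.

**Local estimates.** Fix $v$, and work over $\mathbb K_v$, or over $\mathbb C$ if $v$ is archimedean. Give $\mathbb P^1$ the distance $|a\wedge b|/(\|a\|\|b\|)$. A *disc* is an $SL_2$-image of a closed ball. Archimedean discs are spherical caps. Two nonarchimedean discs are nested, are disjoint, or cover $\mathbb P^1$. In both cases the discs have VC dimension at most four.

By Haussler's packing bound [9], for each $i$ there are at most $C16^i$ discs such that every disc $D$ has $\mu(D\triangle D_i)\le2^{-i}$ for one of them, $D_i$. By (9), the maximum of $\mu_g(D_i\triangle D_{i+1})$ over $D$ has $L^q(\nu)$ norm at most $(C256^i)^{1/q}2^{(1-i)/2}\le C2^{-i/4}$. As the supports are finite, summing over the indices from $i$ on gives

$$\big\|\sup_D\mu_g(D\triangle D_i)\big\|_{L^q(\nu)}\le C2^{-i/4}.$$

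Apply (9) to the discs $D_i$ with $2^{-i}$ comparable to $\eta$, and apply (10) to them with $i$ large and fixed. For an absolute $C_1\ge1$ and all $0<\eta\le1$, we obtain

$$\Big\|\sup_{\mu(D)\le\eta}\mu_g(D)\Big\|_{L^q(\nu)}\le C_1\eta^{1/4},\qquad\mathbb E_\nu\sup_D|\mu_g(D)-\mu(D)|=o(1).\tag{12}$$

For every $g\in SL_2$ there are balls $B,B'$ of radius $\|g\|_v^{-1}$ with

$$B\cup g^{-1}B'=\mathbb P^1.\tag{13}$$

For diagonal $g$, take balls about its repelling and attracting points. The general case follows from the Cartan decomposition.

Let $\kappa_v(\eta)$ be the supremum of the $t\ge0$ for which some ball of radius $e^{-t}$ has mass at least $\eta$ under $\mu$ or $\mu'$. In (13), either $\mu_g(B)\ge1/2$ or $\mu'_g(B')\ge1/2$. So for $\eta\le\eta_0:=(4C_1)^{-8}$, estimate (12) gives

$$\nu\{g:\log\|g\|_v>\kappa_v(\eta)\}\le2(2C_1\eta^{1/4})^q\le\eta^{q/8}.\tag{14}$$

**Summing over places.** We claim that for $\frac12n^{-16/q}\le\eta\le\eta_0$,

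$$\sum_v\omega_v\kappa_v(\eta)\le C\eta^{-27}\bar h.\tag{15}$$

Let a ball $B$ of radius $e^{-t}$ have $\mu(B)\ge\eta$. The case of $\mu'$ is the same, with inverses. By (10), $\mu'_g(gB)=\mu_g(B)\ge\eta/2$ with $\nu$-probability at least $\eta/2$. By (12), this occurs together with $\mu'(gB)\le\eta^8$ with probability at most $(2C_1\eta)^q\le\eta/4$. Hence $\mathbb E_{\nu_0}\mu'(gB)\ge\eta^9/8$, and some point $p$ lies in $gB$ with $\nu_0$-probability at least $\eta^9/8$.

Three independent draws from $\nu_0$ are distinct and all have $p\in g_aB$ with probability at least $\eta^{27}/512-6n^{-1/2}\ge\eta^{27}/1024$. Move $p$ and the center of $B$ to $(1:0)$ by isometries in $SL_2$. On this event, each $g_a$ has lower-left entry of size at most $e^{-t}\|g_a\|_v$. Thus

$$\log|\Gamma(g_1,g_2,g_3)|_v\le-t+2\sum_{a\le3}\log\|g_a\|_v+C\cdot1_{v\text{ archimedean}}.$$

Without the term $-t$, this bound holds for every triple. Take expectations over the distinct triples, let $t$ increase to $\kappa_v(\eta)$, and sum with weights $\omega_v$. The left side sums to zero by the product formula, so (11) gives (15).

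Put $\eta_i=2^{-i}\eta_0$, and let $J$ be the first index with $\eta_J^{q/8}<n^{-2}$. By (14), $\log\|g\|_v\le\kappa_v(\eta_J)$ on the support of $\nu_0$. For $r_v(g)=\max\{0,\log\|g\|_v-\kappa_v(\eta_0)\}$, estimates (14) and (15) give

$$\sum_v\omega_v\mathbb E_{\nu_0}r_v\le2\sum_{i<J}\eta_i^{q/8}\sum_v\omega_v\kappa_v(\eta_{i+1})=o(1)\,\bar h.\tag{16}$$

**Long words.** Fix an integer $m$, and draw $W$ as above. Call $v$ *good* if, for all $a\le25$ and all discs, $\mu_{g_a}$ and $\mu'_{g_a}$ are within $1/(16m)$ of $\mu$ and $\mu'$ respectively. By (12), each place fails to be good with probability at most $m\cdot o(1)$.

At a good place, an element of $W$ changes the $\mu$-mass of a disc by at most $1/(4m)$. For $w\in W^m$, the balls given by (13) therefore satisfy $\mu(B)+\mu(B')\ge3/4$, so $\log\|w\|_v\le\kappa_v(\eta_0)$. At any place, $\log\|w\|_v\le2m(\kappa_v(\eta_0)+\sum_ar_v(g_a))$. With (15) and (16), this yields

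$$m\bar h\le\mathbb E\,h(W^m)\le(C+m^2o(1))\,\bar h.$$

Since $\bar h>0$, choosing $m>C+1$ and then $q$ large is a contradiction. □

To deduce Lemma A.1, take $k_0=1000q$. In a $k_0$-coupling, $g=h$ forces $A\in(X\cap h^{-1}X)^{k_0}$. So $\nu(h)\ge N^{-5}$ implies $(|hX\cap X|/|X|)^q\ge N^{-1/200}$. By Lemma B.2, a maximal subset of these rotations with no three on a circle has at most $\max(C,N^{1/100})$ elements. The circles through its pairs, or a single circle if it has one element, cover all of them. For large $N$, there are at most $N^{1/24}$ such circles. □

## C. Comparisons and Limits

**Earlier work.** Sun et al. [12] introduced K-best synchronization. Their recovery guarantee assumes a random graph and a planted finite symmetry group. Birdal et al. [3] synchronize probability measures on rotations by optimal transport. Theorem A.1 runs in the opposite direction, from a list solution to the existence of a group. Bandeira et al. [1] round a spectral relaxation to one orthogonal matrix per vertex, with a least-squares loss that depends on the spectral gap of the graph.

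The closest mathematical results concern uniform non-amenability of linear groups, due to Breuillard and Gelander [6], Breuillard [5], and Becker and Breuillard [2]. For rotations, Corollary 1.2 of [2] essentially gives (7) when the graph has two vertices. Applying it to a larger graph by transporting lists to a root accumulates error along the paths. Theorem A.1 has no such loss, even when the graph has no short cycles.

Lemma A.1 is a statement of the "1%" type asked about in [2, §1.5.7]. Related results with bounds depending on $|X|$ appear in [11]. It is used here as a tool, and no priority is claimed for it. It does not give the rounding by itself, because the number of circles it allows grows with $K$. Lemmas A.3–A.5 remove that dependence.

**Limits of the statement.** The following examples show why the theorem takes this form.

- **Infinite groups are needed.** Join two vertices by two edges of equal weight, carrying the identity and a rotation $R$ of infinite order. The lists $\{1,R,\dots,R^{K-1}\}$ have agreement $1-1/(2K)$. No finite $H$ satisfies (1) on both edges.
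- **One axis is not enough in (7).** Join two vertices by the 60 icosahedral rotations, equally weighted. Then $\mathrm{agr}=1$ and $\mathrm{ax}=1/6$.
- **Translations are not certified.** The quantity $\mathrm{sym}$ ignores them. In particular, every planar input has $\mathrm{agr}=1$, however inconsistent it is.
- **Matching must be exact for a bound free of $K$.** If rotations within a tolerance $\delta$ count as equal, a $\delta$-net of $SO(3)$ agrees with every rotation input.

The constants and the exponent of the running time are large, and no attempt was made to make the rounding practical.
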